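# Lossless Convexification of the Angle of Attack Constraint for Steep Drag-Free Rocket Powered Landing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The angle of attack (AOA) constraint confines the thrust to a cone whose axis moves with the velocity. It is nonconvex, and existing convex programming methods for it give only local guarantees. This paper replaces it by a convex integral inequality that needs no reference trajectory, and proves that the replacement is lossless under explicit conditions. The model has uniform gravity, no drag, and a thrust acceleration between zero and a constant bound. The AOA limit is at most 15°, and the maximum thrust-to-weight ratio lies in an explicit interval, which contains 2.33–5.67 for a 10° limit. The initial velocity is coplanar with the target and within half the AOA limit of the downward vertical. The target lies in an explicit unbounded sector. Under these conditions, the globally fuel-optimal landings are exactly the solutions of a convex program combined with a scalar search over the flight time. For distant targets near the outer edge of the sector, every optimal landing uses intermediate thrust, so the classical Max-Min-Max structure fails.

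**INDEX TERMS**

Lossless convexification, angle of attack constraint, powered landing, global optimality.

## I. INTRODUCTION

Onboard landing guidance needs a planner that is reliable without a good initial guess. Convex optimization provides one when the planning problem can be made convex without changing its solutions.

Lossless convexification achieves this for several control constraints. Açıkmeşe and Ploen [1] treated the lower thrust bound, and Ref. [2] added a pointing cone with a fixed axis. Yang et al. [3] gave unified conditions under which a nonconvex control set can be replaced by its convex hull. Such a replacement does not remove the difficulty in the AOA constraint. At each velocity the thrust cone is already convex, and the nonconvexity comes from the motion of its axis.

The AOA constraint has therefore been handled by successive approximation. Liu [4] used the AOA as a control in the velocity frame, and Szmuk et al. [5] imposed it as a state-triggered constraint. Li et al. [6] proved a pointwise tightness result for a squared-angle relaxation, and noted that it does not certify global optimality. The closest work is that of Xie et al. [7], who built convex subsets of the constraint around a reference trajectory. They showed that a fixed point of their iteration with a strictly feasible subproblem is a KKT point, and they regarded lossless convexification of the constraint as difficult. We know of no earlier lossless convexification of it that yields the global fuel optimum.

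The main contribution of this paper is such a result, Proposition 3. We show that one side of the AOA constraint says that a certain concave functional of the trajectory never decreases. We require only that this functional stay nonnegative, which is a convex condition. Every relaxed optimum then turns out to satisfy both sides of the original constraint. The construction starts from the classical exponential law for the speed lost in a turn at constant lift-to-drag ratio [8].

The result holds under assumptions (H1)–(H3) below, which restrict the vehicle, the initial velocity and the target. The AOA constraint and the fuel cost are exact. The model is narrower than that of Ref. [7] in other respects: it has no drag, no positive minimum thrust, and a bound on acceleration rather than force.

Sec. II states the problem. Sec. III constructs the relaxation and states the main result. Sec. IV gives the solution procedure, Sec. V analyzes the optimal solutions, and Sec. VI concludes.

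## II. PROBLEM DESCRIPTION

The origin is the initial position, and the unit vector $e_z$ points downward. Units are chosen so that the gravitational acceleration is 1. The control is the thrust acceleration $u=T/m$, a measurable function with values in $\mathbb R^3$.

**P1:**

$$\min_{u,\,t_f}\ J=\int_0^{t_f}\|u\|\,dt\tag{1}$$

subject to

$$\dot r=v,\qquad \dot v=e_z+u,\qquad \|u\|\le A,\tag{2}$$

$$r(0)=0,\quad v(0)=v_0,\quad r(t_f)=Xe_x+he_z,\quad v(t_f)=0,\tag{3}$$

$$v\cdot u+\|v\|\|u\|\cos\eta\le0.\tag{4}$$

Here $A$ is the maximum thrust-to-weight ratio, and Eq. (4) is the AOA constraint of Ref. [7] with limit $\eta$. For exhaust speed $c$, the final mass is $m_0e^{-J/c}$. Thus Eq. (1) minimizes fuel, and a dry mass limit can be checked afterward.

In the $(x,z)$ plane, define

$$\tau(\theta)=(\sin\theta,\cos\theta),\qquad n(\theta)=(\cos\theta,-\sin\theta).$$

The following assumptions hold throughout.

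**(H1)** The vehicle satisfies $0<\eta\le15^\circ$ and

$$\frac{2}{\cos\eta-2\sin\eta\tan2\eta}<A<\cot\eta.\tag{5}$$

**(H2)** The initial velocity is $v_0=V_0\tau(\theta_0)$, with $V_0>0$ and $0\le\theta_0\le\eta/2$.

Straight braking at full thrust stops the rocket at time $t_b$ and position $r_b$, where

$$t_b=\frac{V_0}{\sqrt{A^2-\sin^2\theta_0}-\cos\theta_0},\qquad r_b=\frac{t_b}{2}v_0.$$

**(H3)** The target is $(X,h)=r_b+L\tau(\gamma)$, with $L>0$ and $\theta_0\le\gamma<\eta$.

**TABLE 1.** Values of $A$ that satisfy (H1).

| $\eta$ | 5° | 10° | 15° |
|---|---|---|---|
| $A$ | 2.08–11.43 | 2.33–5.67 | 3.00–3.73 |

Let $\theta_*=\arcsin(A\sin\eta)$. Assumption (H1) gives

$$A\cos\eta>2,\quad \eta<\theta_*<\frac\pi2-\eta,\quad \tan\theta_*<A,\quad 3A\sin^2\eta<\cos\eta.\tag{6}$$

## III. CONVEXIFICATION FORMULATION

### A. CUMULATIVE FORM OF THE AOA CONSTRAINT

For a planar trajectory, write $v=V\tau(\theta)$, $u=-\sigma\tau(\beta)$ and $\alpha=\theta-\beta$, where $V=\|v\|$ and $\sigma=\|u\|$. When $V,\sigma>0$, Eq. (4) means $|\alpha|\le\eta$. The dynamics are

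$$\dot V=\cos\theta-\sigma\cos\alpha,\qquad V\dot\theta=\sigma\sin\alpha-\sin\theta.\tag{7}$$

Let $b=\cot\eta$. On the convex cone $\mathcal C=\{V\tau(\theta):V\ge0,\ 0\le\theta\le\theta_*\}$, define

$$\Phi(v)=V^2e^{2b\theta},\qquad \Gamma(v)=\frac{\partial\Phi}{\partial v_z}=\frac{2Ve^{2b\theta}}{\sin\eta}\sin(\eta-\theta).\tag{8}$$

The level curves of $\Phi$ are logarithmic spirals. Along a trajectory, define

$$S(t)=\Phi(v_0)+\int_0^t\Gamma(v)\,dt',\qquad G(t)=S(t)-\Phi(v(t)).\tag{9}$$

Since $\nabla\Phi=2Ve^{2b\theta}n(\theta-\eta)/\sin\eta$, we have

$$\dot G=-\nabla\Phi\cdot u=\frac{2Ve^{2b\theta}}{\sin\eta}\,\sigma\sin(\eta-\alpha).\tag{10}$$

The AOA constraint therefore makes $G$ nondecreasing. As $G(0)=0$, it implies $G\ge0$. Proposition 1 shows that this weaker condition is convex.

**Proposition 1:** On $\mathcal C$, $\Phi$ is convex and $\Gamma$ is concave. Hence $G(t)$ is a concave functional of $v(\cdot)$.

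**Proof:**

In the basis $\tau(\theta),n(\theta)$, the Hessian of $\Phi$ is the positive definite matrix

$$2e^{2b\theta}\begin{bmatrix}1&b\\ b&1+2b^2\end{bmatrix}.$$

Write $\Gamma=V\chi(\theta)$, where $\chi=2e^{2b\theta}(\cos\theta-b\sin\theta)$. Then $\nabla\Gamma=\chi\tau+\chi'n$ depends only on $\theta$, and

$$\frac{d}{d\theta}\nabla\Gamma=-\kappa\,n(\theta),\qquad \kappa=-(\chi''+\chi)=8b(1+b^2)e^{2b\theta}\sin\theta\ge0.\tag{11}$$

The Hessian of $\Gamma$ is thus $-\kappa nn^T/V$. ∎

Two further properties will be needed:

$$\Gamma_x:=\frac{\partial\Gamma}{\partial v_x}=\frac{2be^{2b\theta}}{\sin\eta}\sin(\eta-2\theta),\qquad \nabla\Gamma\cdot\tau(\eta)\ge\Gamma(\tau(\eta))=0.\tag{12}$$

The first follows by differentiation, and the second from concavity and homogeneity.

### B. THE RELAXED PROBLEM

The relaxed problem is planar.

**P2:** Minimize (1) subject to (2) and

$$v(0)=v_0,\quad v(t_f)=0,\quad \int_0^{t_f}v_z\,dt=h,\quad \int_0^{t_f}v_x\,dt\ge X,\tag{13}$$

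$$u_z\le0,\qquad v\in\mathcal C,\tag{14}$$

$$\Phi(v(t))\le\Phi(v_0)+\int_0^t\Gamma(v)\,dt'\qquad(0\le t\le t_f).\tag{15}$$

For fixed $t_f$, P2 is convex by Proposition 1.

**Proposition 2:** Under (H1)–(H3), every feasible trajectory of P1 gives a feasible trajectory of P2 with the same flight time and no greater cost. Both problems are feasible, and P2 has an optimal solution.

**Proof:**

Let $v_h,u_h$ be the horizontal parts of a trajectory of P1. Set $\tilde v=(\|v_h\|,v_z)$ and $\tilde u=\dot{\tilde v}-e_z$. Almost everywhere, $|\tilde u_x|\le\|u_h\|$ and $\tilde v\cdot\tilde u=v\cdot u$. The new trajectory therefore satisfies Eqs. (2), (4) and (13), at no greater cost. By Eq. (7),

$$\dot V\le\cos\theta,\qquad V\dot\theta\le\sin\theta_*-\sin\theta.\tag{16}$$

Consider a maximal interval on which $V>0$. If it starts at $t=0$, Eq. (16) gives $\theta<\theta_*$ on it. If it starts from rest, then $\theta<\pi/2$ at times arbitrarily near its start, and hence throughout. A value $\theta>\theta_*$ would force $\dot\theta\le-\delta/V$ at all earlier times in the interval, for some $\delta>0$. This is impossible because $\int dt/V$ diverges at the start.

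Thus $\tilde v\in\mathcal C$. Since $\theta_*+\eta<\pi/2$, we get $\tilde u_z\le0$ where $V>0$. Also $\tilde u=-e_z$ almost everywhere where $V=0$. Eq. (10) gives Eq. (15).

For feasibility of P1, brake straight to $r_b$. Then move along $\tau(\gamma)$ with $u=-d\,\tau(\gamma)+\sin\gamma\,n(\gamma)$. The choice $d=b\sin\gamma<\cos\gamma$ accelerates, and $d=\sqrt{A^2-\sin^2\gamma}$ decelerates. Both are admissible, so any distance $L$ can be covered from rest to rest.

Finally, $J\ge\|v_0+t_fe_z\|\ge t_f$, so minimizing sequences of P2 have bounded flight times. The Arzelà–Ascoli theorem and weak lower semicontinuity give a minimizer. ∎

### C. LOSSLESSNESS

Eq. (15) allows a trajectory to build up $G$ while $\alpha<\eta$ and then spend it with $\alpha>\eta$. It also does not enforce $\alpha\ge-\eta$. The main result says that an optimal trajectory uses neither freedom.

**Proposition 3:** Under (H1)–(H3), P1 and P2 have the same optimal value and the same optimal solutions. In particular, every optimal solution of P2 lands exactly at $(X,h)$ and satisfies

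$$0\le\alpha\le\eta\quad\text{almost everywhere where }u\ne0.\tag{17}$$

It is globally optimal among all three-dimensional trajectories of P1, of any duration.

**Proof:** The proof is given in Appendix A.

## IV. SOLUTION PROCEDURE

Let $\bar J$ be the cost of the explicit trajectory in the proof of Proposition 2. Every landing satisfies $\|v_0+t_fe_z\|\le At_f$, and hence $t_f\ge t_b$. The optimal flight time therefore lies in $[t_b,\bar J]$, and P1 is solved as follows.

1. For a given $t_f\in[t_b,\bar J]$, solve the convex problem P2.
2. Minimize its value globally over $t_f$, and return the corresponding trajectory.

A scalar search over $t_f$ is also used in the classical method [1]. No reference trajectory, trust region or Hessian estimate is needed. Proposition 3 concerns continuous time and an optimal $t_f$. It does not assert exactness on a fixed grid or unimodality in $t_f$.

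## V. ANALYSIS OF THE OPTIMAL SOLUTIONS

### A. THE TARGETS COVERED

Define the linear function $\ell(v)=2e^{2b\eta}(v_z-bv_x)$. Then

$$\ell(v)-\Gamma(v)=\frac{2V}{\sin\eta}\left(e^{2b\eta}-e^{2b\theta}\right)\sin(\eta-\theta)\ge0.\tag{18}$$

The reduction in Proposition 2 does not use (H3), and it gives $S(t_f)\ge0$. Every reachable target therefore satisfies

$$X\le\left(h+\tfrac12V_0^2e^{-2b(\eta-\theta_0)}\right)\tan\eta.\tag{19}$$

For a vertical initial velocity, (H3) covers every azimuth and every $0\le X<\left(h-V_0^2/(2A-2)\right)\tan\eta$. Once $h$ exceeds the braking distance, the only reachable targets omitted lie in an outer ring whose width does not depend on $h$.

For example, take $\eta=10^\circ$, $A=3$, gravity 9.8 m/s², and a vertical speed of 100 m/s at 5000 m. Proposition 3 covers every divert up to 836 m, and no divert beyond 895 m is possible.

### B. THE THRUST STRUCTURE

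With a fixed pointing axis, the optimal thrust magnitude is generically Max-Min-Max [9]. Proposition 4 shows how the AOA constraint changes this.

**Proposition 4:** Assume (H1)–(H3) and $X>0$.

1. Every optimal solution has a time $t_e\in[0,t_f]$ before which $\alpha=\eta$ almost everywhere where the thrust is nonzero. After $t_e$, the thrust points along a vector that is affine in time, and its magnitude is $0$ or $A$ with at most two switches.
2. For fixed $A,\eta,v_0$, there are $\gamma_0<\eta$ and $L_0$ with the following property. If $\gamma_0<\gamma<\eta$ and $L>L_0$, every optimal solution has $0<\|u\|<A$ on a set of positive measure.

**Proof:** The proof is given in Appendix B.

## VI. CONCLUSION

For drag-free landing with thrust acceleration in $[0,A]$, and under (H1)–(H3), the AOA constraint can be replaced without loss by the convex constraints (14)–(15). The global fuel optimum is then obtained by convex programming and one scalar search, including cases that require intermediate thrust. Drag, a positive minimum thrust, a force limit and noncoplanar initial states are not covered, so the result does not apply to the numerical example of Ref. [7]. The constants in the assumptions are not claimed to be sharp.

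## APPENDIX

### A. PROOF OF PROPOSITION 3

Fix an optimal solution of P2, with cost $J$ and end point $r_f=(x_f,h)$. We repeatedly use the fact that a function of bounded variation has zero derivative almost everywhere on each level set. By Eq. (6) and the concavity of the sine,

$$A\sin(\theta-\beta)-\sin\theta\ge\min\{(A-1)\sin\theta,\ A\cos\theta-\sin\theta\}>0\tag{A1}$$

for $0<\theta\le\theta_*$ and $-\pi/2\le\beta\le0$.

#### 1) NECESSARY CONDITIONS

Write $a_+=\max(a,0)$. For $P\in\mathbb R^2$ and $p_0\ge0$, define $Q\ge0$, $|\beta|\le\pi/2$ and $\Sigma$ by

$$(P_x,(P_z)_+)=Q\tau(\beta),\qquad \Sigma=A(Q-p_0)_+=\max_{\|u\|\le A,\ u_z\le0}(-P\cdot u-p_0\|u\|).\tag{A2}$$

Since $A>2$, we have $\Sigma-P_z\ge\|P\|-Ap_0$.

We claim that there are constants $p_0\ge0$ and $\lambda\in\mathbb R^2$, not both zero, and functions $P,\nu,\rho_0,\rho_1$ of bounded variation on $(0,t_f)$ with the following properties. The control attains the maximum in Eq. (A2) almost everywhere, and

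$$dP=\Lambda\,dt+\nabla\Phi\,d\nu+e_x\,d\rho_0-n(\theta_*)\,d\rho_1,\tag{A3}$$

$$\Lambda\cdot v=\lambda\cdot v+\nu\Gamma=P_z-\Sigma,\tag{A4}$$

$$\lambda_x\ge0,\qquad\lambda_x(x_f-X)=0,\qquad\nu(t_f-)G(t_f)=0.\tag{A5}$$

Here $\Lambda$ is bounded and equals $\lambda+\nu\nabla\Gamma$ where $v\ne0$. We have $\nu\ge0$, $d\nu\le0$ and $d\rho_i\ge0$. The measures $d\nu,d\rho_0,d\rho_1$ are carried by $\{G=0\}$, $\{v_x=0\}$ and $\{v\cdot n(\theta_*)=0\}$ respectively. Eq. (A4) holds for all one-sided limits.

State constraints are active at both ends, so nontriviality needs proof. We use the end values of the Hamiltonian, an idea from Ref. [10].

Extend $\Phi$ and $\Gamma$ to homogeneous functions on $\mathbb R^2$ that are smooth away from zero. Denote the optimal velocity by $\bar v$, extended by zero. Drop the state constraints, let the final time $t'$ vary in $[t_f/2,2t_f]$, require $S(t')\ge0$, and add to the cost

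$$(t'-t_f)^2+\int_0^{t'}\left(\|v-\bar v\|^2+k\Pi\right)dt,\qquad \Pi=(-G)_+^2+(-v_x)_+^2+(v\cdot n(\theta_*))_+^2.$$

Minimizers exist and have total cost at most $J$. Their limits as $k\to\infty$ are feasible for P2. Hence $t'\to t_f$, $v\to\bar v$ uniformly, and the controls converge weakly.

Apply the free-time maximum principle for Lipschitz data [11, Ch. 8]. It gives nontrivial multipliers satisfying the adjoint, maximum and transversality conditions. The maximized Hamiltonian is absolutely continuous, its derivative is the generalized partial time derivative, and its final value is $2p_0(t'-t_f)$.

Denote the costates of $r,v,S$ by $\lambda,-P,\nu$. Then Eq. (A3) holds up to a uniform error $p_0\,o(1)\,dt$, with

$$\dot\nu=-2kp_0(-G)_+,\quad\dot\rho_0=2kp_0(-v_x)_+,\quad\dot\rho_1=2kp_0(v\cdot n(\theta_*))_+.$$

Eq. (A5) holds at $t'$, $\nu(t')\ge0$, and

$$\lambda\cdot v+\nu\Gamma+\Sigma-P_z=p_0(k\Pi+o(1)).$$

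At both ends $\Pi=0$, and $\Gamma(v_0)>0$. Therefore $\nu(0)$, $P(0)$ and $P(t')$ are $O(p_0+\|\lambda\|)$, uniformly in $k$. Both $e_x$ and $-n(\theta_*)$ have a positive product with $\tau(\eta)$. Integrating Eq. (A3) against this vector gives the same bound for the variations of $\rho_0,\rho_1$, and hence of $P$.

We may thus normalize $p_0+\|\lambda\|=1$ and pass to a limit by Helly's theorem. The integral of $p_0k\Pi$ tends to zero, since it is bounded by the largest constraint violation times these variations. This gives Eqs. (A3)–(A5) and the stated supports. Weak lower semicontinuity gives $\int(P\cdot u+p_0\|u\|+\Sigma)\,dt\le0$. The integrand is nonnegative, so the maximum condition follows.

#### 2) DIRECTION OF THE POSITION COSTATE

Let $Y=v\cdot P$. By Eqs. (A2)–(A4),

$$dY=(2\Lambda\cdot v-p_0\|u\|)\,dt+2S\,d\nu.\tag{A6}$$

Integration, with $\dot S=\Gamma$ and Eq. (A5), gives

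$$2\lambda\cdot r_f=p_0J+2\nu(0+)\Phi(v_0)-Y(0+).$$

At $t=0+$, test Eq. (A2) with the straight braking control $-e_z-v_0/t_b$. Eq. (A4) then gives $2\lambda\cdot r_b\le p_0At_b-Y(0+)$. Subtracting, and using Eq. (A5),

$$2L\,\lambda\cdot\tau(\gamma)\ge p_0(J-At_b).$$

Since $t_f\ge t_b$, we have $J\ge\|v_0+t_fe_z\|\ge At_b$. Equality would force straight braking, which ends above the target. Hence $J>At_b$, so $\lambda\ne0$ and $\lambda\cdot\tau(\gamma)\ge0$. The vector $\tau(\eta)$ is a positive combination of $\tau(\gamma)$ and $e_x$. Together with Eq. (12), this yields

$$\Lambda\cdot\tau(\eta)\ge\lambda\cdot\tau(\eta)>0\quad\text{where }v\ne0.\tag{A7}$$

#### 3) STOPS AND JUNCTIONS

We show that $v\ne0$ before $t_f$.

Suppose $p_0=0$. Then $\Lambda\cdot v\le-\|P\|$, so $Y$ is nonincreasing with final value zero. If it vanishes on a final interval, Eq. (A6) gives $P=0$ and $S\,d\nu=0$ there. An optimal trajectory does not end by hovering, so $v\ne0$ on a subinterval. There $d\nu=0$, and the product of Eq. (A3) with $\tau(\eta)$ contradicts Eq. (A7). Thus $Y>0$, which gives $v\ne0$ and $Q>0$ before $t_f$.

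Suppose $p_0>0$, and let the first stop be $t_s<t_f$. At times arbitrarily close before it, $u_z<-1$, so $P_z\ge p_0/A$. Since $\nabla\Phi(0)=0$, the jump of $P_z$ at $t_s$ is nonnegative. Eq. (A4) then gives $Q(t_s+)>p_0$. The outgoing acceleration $e_z-A\tau(\beta)$ must lie in $\mathcal C$. This requires $\beta\le0$ and $A\sin(\theta_*-\beta)\le\sin\theta_*$, contrary to Eq. (A1).

In both cases the maximum condition now reads $u=-\sigma\tau(\beta)$, with $\sigma=A$ if $Q>p_0$ and $\sigma=0$ if $Q<p_0$. We use $\alpha=\theta-\beta$ whenever $Q>0$, and put $B=\Lambda\cdot n(\beta)$.

A *free arc* is a maximal open interval on which $G>0$ and $0<\theta<\theta_*$. On it, $\nu$ is constant and $\dot P=\Lambda$. Hence $\dot Q=\Lambda\cdot\tau(\beta)$ when $Q>0$, and $Q\dot\beta=B$ when $P_z>0$.

*Junction rule.* A free arc cannot end at a time $t_1<t_f$ for which all of the following hold:

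- $Q(t_1-)>p_0$;
- $\dot\theta(t_1-)>0$;
- either $G(t_1)>0$ or $\dot G(t_1-)<0$.

Indeed, these conditions imply $\theta(t_1)>0$. Test Eq. (A2) at $t_1+$ with $u(t_1-)$, and subtract the two limits of Eq. (A4). The jumps satisfy

$$0\ge\Delta\nu\,\dot G(t_1-)+\Delta\rho_1V\dot\theta(t_1-).$$

Both terms are nonnegative, so both jumps vanish. The control then has the same limit on each side of $t_1$, and an active constraint is violated immediately afterward.

#### 4) SIGN OF $\Lambda_x$

We prove that

$$\dot\theta\le0\quad\text{almost everywhere on }\{\Lambda_x\le0\}.\tag{A8}$$

Where $\Lambda_x\le0$, Eq. (A7) gives $\Lambda_z>0$, and two facts hold.

(i) *If $Q=p_0$ and $\beta<\theta$, then $\Lambda\cdot\tau(\beta)>0$.* This is immediate for $-\pi/2<\beta\le0$. For $\beta=-\pi/2$, Eq. (A4) gives $\Lambda\cdot v\le0$, so $\Lambda_x<0$. For $0<\beta<\theta$, the vector $\tau(\beta)$ is a positive combination of $e_z$ and $v$, and $\Lambda\cdot v=P_z>0$.

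(ii) *If $\sigma=A$ and $\alpha=\eta$, with $\dot\theta>0$, then $B<Q\dot\theta$.* For $\beta\ge0$ we have $B\le0$. For $\beta<0$ we have $\theta<\eta$, and

$$VB\cos\theta=V\Lambda_x\cos\eta+|\sin\beta|\,\Lambda\cdot v\le Q|\sin\beta|,\qquad V\dot\theta\ge A\cos\theta\,|\sin\beta|.$$

The claim follows from $A\cos^2\theta>1$.

Suppose that $\Lambda_x\le0<\dot\theta$ on a set of positive measure. Almost everywhere on it, $0<\theta<\theta_*$ and $\sigma>0$.

On its part where $G=0$, Eq. (10) gives $\alpha=\eta$ almost everywhere. There $\nabla\Phi\perp\tau(\beta)$, so $\dot Q=\Lambda\cdot\tau(\beta)$. By (i), $Q\ne p_0$ almost everywhere, so $\sigma=A$. Differentiating $P\cdot n(\theta-\eta)$ on its zero set gives

$$B-Q\dot\theta=-\dot\nu\|\nabla\Phi\|\ge0,$$

contrary to (ii). This part therefore has measure zero.

Hence some time on a free arc has $\Lambda_x\le0$, $Q\ge p_0$ and $F:=A\sin\alpha-\sin\theta>0$. As long as $Q\ge p_0$ and $F>0$, fact (i) keeps the thrust at its maximum, so $V\dot\theta=F$. By Eq. (11), $\Lambda_x$ stays nonpositive. Thus $P_x$ is nonincreasing and $P_z$ is increasing.

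While $P_x>0$, the angle $\beta$ is nonincreasing, so

$$F/\sin\theta=A\cos\beta-1-A\sin\beta\cot\theta$$

is nondecreasing. Once $P_x\le0$, Eq. (A1) applies. Therefore $V\dot\theta\ge\delta>0$ on the rest of the free arc. Since $V\le(A+1)(t_f-t)$, the arc ends at some $t_1<t_f$. By (i), $Q(t_1-)>p_0$.

If $G(t_1)=0$, then $\alpha(t_1-)>\eta$. Otherwise $\alpha<\eta$ just before $t_1$, using (ii) in the case of equality, and $G$ would be positive and increasing. The junction rule is now violated, which proves Eq. (A8).

By Eq. (12), $\Lambda_x\ge0$ whenever $\theta\le\eta/2$, and in particular initially. Where $\theta>\eta/2$, the first term of

$$d\Lambda_x=\Gamma_x\,d\nu-\nu\kappa\cos\theta\,\dot\theta\,dt$$

is nonnegative. By Eq. (A8), so is the second term wherever $\Lambda_x<0$. Hence $\Lambda_x$ cannot become negative. With Eq. (A7), we obtain

$$\Lambda_x\ge0,\qquad\Lambda\cdot\tau(\phi)>0\quad(\eta\le\phi<\pi/2).\tag{A9}$$

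#### 5) THE BOUND $\alpha\ge0$

Let $K=v_xP_z-v_zP_x$. We show that the conditions

$$G>0,\qquad\theta<\theta_*,\qquad P_x>0,\qquad K<0\tag{A10}$$

never hold together.

While they hold, $\beta>\theta$. Thus $G$ is nondecreasing and $\theta$ is nonincreasing. By Eqs. (A3) and (A9), $P_x$ is nondecreasing and $P_z$ is continuous. If $P_z\le0$, then $K<0$ automatically. If $P_z>0$, then $u$ is parallel to $P$, and Eqs. (A3)–(A4) give

$$v_z\,dK=(K-V^2\Lambda_x-v_x\Sigma)\,dt-v_z^2\,d\rho_0\le0.$$

Hence Eq. (A10) persists until $t_f$. At times arbitrarily close to $t_f$ we have $u_z<-1$, so $P_z\ge P_x/A$. Thus $P_z(t_f-)>0$, and $K$ is negative and nonincreasing near $t_f$. This contradicts $v(t_f)=0$.

By Eqs. (7) and (10), Eq. (A10) holds at almost every time with $\sigma>0$ and $\alpha<0$. Therefore $\alpha\ge0$ at almost all thrusting times. In particular $V\dot\theta\ge-\sin\theta$, so $\theta$ stays positive once it is positive.

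#### 6) THE BOUND $\alpha\le\eta$

Suppose that $\sigma>0$ and $\alpha>\eta$ on a set of positive measure. Eq. (16) holds up to the essential infimum of this set, so $\theta<\theta_*$ up to a slightly later time. Within that range, choose a time $t_2$ in the set with $G(t_2)>0$. Since $G(0)=0$, there is $t_a<t_2$ such that $\dot G(t_a)>0$ and $G>0$ on $[t_a,t_2]$. Choose both times outside the exceptional null sets.

We have $\theta(t_2)>0$, because $u_x=0$ almost everywhere on $\{v_x=0\}$. If $\theta(t_a)=0$, the same fact gives $P_x(t_a)=0$. Then $P_x\ge0$ and $u_x\le0$ on $[t_a,t_2]$, which forces $\theta(t_2)=0$. Hence $[t_a,t_2]$ lies in a free arc.

At $t_a$ we have $0\le\alpha<\eta$, so $P\cdot n(-\eta)>0$. This product increases by Eq. (A9), since $n(-\eta)=\tau(\pi/2-\eta)$. As Eq. (A10) is excluded, the rest of the free arc satisfies

$$P=Q\tau(\beta),\qquad Q>0,\qquad-\eta<\beta\le\theta.\tag{A11}$$

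Define

$$Z=VP\cdot n(\theta-\eta)=VQ\sin(\eta-\alpha),$$

$$c_1=A\sin\eta-\sin(\beta+\eta),\qquad c_2=A\cos\eta-2\cos(\beta+\eta)>0.$$

The vector $Vn(\theta-\eta)$ is a fixed rotation of $v$, so $Z$ is bilinear in $P$ and $v$. Using $\Lambda=\dot Q\tau(\beta)+Bn(\beta)$, we get $\dot Z=D+(A-\sigma)Q\sin\eta$, where

$$D=V\left[\dot Q\sin(\eta-\alpha)+B\cos(\eta-\alpha)\right]-Qc_1\tag{A12}$$

is continuous. Where $\sigma$ is constant, Eq. (11) gives

$$\ddot Z=-\nu\kappa V\dot\theta\cos\eta+2\Lambda\cdot n(-\eta)-\sigma(2\dot Q\sin\eta+B\cos\eta).$$

Thus $Z$ is convex when $\sigma=0$. When $\sigma=A$,

$$\dot D=-\nu\kappa V\dot\theta\cos\eta-2c_1\dot Q-c_2B.\tag{A13}$$

We need three implications.

(a) *If $\dot Q\le0$, then $|\beta|<\eta$, $B>0$ and $-\dot Q<B\tan2\eta$.* The first statement follows from Eqs. (A9) and (A11). The others follow from

$$0<\Lambda\cdot\tau(\eta)=\dot Q\cos(\eta-\beta)+B\sin(\eta-\beta).$$

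(b) *If $\alpha\le\eta$, $\dot Q\le0$ and $D\le0$, then $Q\cos2\eta>p_0$.* Eq. (A12) can be written as

$$D\sin\eta=\Lambda\cdot v+V\cos\eta\left[B\sin(\eta-\alpha)-\dot Q\cos(\eta-\alpha)\right]-Qc_1\sin\eta.$$

The bracket is nonnegative by (a). Eqs. (A4) and (6) then give

$$\Sigma\ge Q(\cos\eta-A\sin^2\eta)>2AQ\sin^2\eta,$$

which proves (b).

(c) *If $\sigma=A$, $\alpha\ge\eta$ and $D=0$, then $\dot D<0$.* Here $\dot\theta>0$, and $c_1>0$ because $\beta+\eta\le\theta<\theta_*$. If $\dot Q\ge0$, Eq. (A12) gives $B>0$, and Eq. (A13) applies. If $\dot Q<0$, then (a) and Eq. (5) give

$$2c_1\dot Q+c_2B\ge B(A\cos\eta-2-2A\sin\eta\tan2\eta)>0.$$

Let $t_0$ be the first zero of $Z$ after $t_a$. It exists because $Z(t_a)>0>Z(t_2)$. Since $\dot Z\ge D$, we have $D(t_0)\le0$.

Suppose $Q(t_0)<p_0$. Let $t_c\in[t_a,t_0)$ be the last time with $Q=p_0$. Then $\dot Q(t_c)\le0$, so $D(t_c)>0$ by (b). On $[t_c,t_0]$, the function $Z$ is convex and starts with positive value and slope. It cannot vanish at $t_0$.

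Therefore $Q(t_0)\ge p_0$, and in the case of equality (b) gives $\dot Q(t_0)>0$. Just after $t_0$ we thus have $Q>p_0$ and, by (c), $D<0$. Let $(t_0,t_1)$ be the maximal interval in the free arc with these two properties.

On this interval $Z$ is negative and decreasing, so $\alpha>\eta$ and $\dot\theta>0$. Since $Z\to0$ at touchdown, $t_1<t_f$. Also

$$\ddot Q=B^2/Q+\nu\kappa\dot\theta\sin\alpha\ge0.$$

If $\dot Q(t_0)\ge0$, this gives $Q(t_1-)>p_0$. If $\dot Q(t_0)<0$, then (a) and (b) give $P(t_0)\cdot\tau(\eta)>p_0$. This product increases, so again $Q(t_1-)>p_0$.

By (c), $D$ cannot return to zero inside the free arc. Hence the arc ends at $t_1$, with $\dot\theta(t_1-)>0$ and $\dot G(t_1-)<0$. This violates the junction rule and proves Eq. (17).

In particular, $G$ is nondecreasing and $\theta<\theta_*$ before touchdown. By Eq. (A5),

$$\nu=0\quad\text{wherever }G>0.\tag{A14}$$

#### 7) THE LANDING POINT

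Suppose $x_f>X$. Then $\lambda_x=0$, so $\Lambda_x\le0$ where $\theta\ge\eta/2$. Eq. (A8) gives $\theta\le\eta/2$ throughout.

Replace $v_x(t)$ by $\min_{t'\le t}v_x(t')$. At almost every time, either the velocity and thrust are unchanged, or the new thrust is $(0,u_z)$ and its AOA is at most $\eta/2$. The new trajectory therefore satisfies all constraints of P2 except possibly the range inequality. If $u_x>0$ on a set of positive measure, its cost is strictly smaller. A convex combination giving it a small weight would then be feasible and cheaper than the optimum.

Thus $u_x\le0$, so $\alpha\le\eta/2$ and $\dot G>0$ at almost all thrusting times. By Eq. (A14), $\Lambda_x=0$ at almost all of these times. Eqs. (A8) and (7) now show that $\theta$ is nonincreasing. Hence $x_f\le h\tan\theta_0\le X$ by (H3), a contradiction.

Every optimum of P2 is therefore feasible for P1, and Proposition 2 shows that it is optimal. Conversely, the planar reduction of an optimum of P1 is optimal for P2. Hence $\int\|v_h\|\,dt=X=\int v_x\,dt$, so that optimum equals its reduction. ∎

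### B. PROOF OF PROPOSITION 4

Let $t_e=\max\{t:G(t)=0\}$. Since $G$ is nondecreasing, Eq. (10) gives $\alpha=\eta$ at almost all thrusting times before $t_e$.

If $\theta$ vanished after $t_e$, it would vanish at all earlier times. Some thrusting time with $G>0$ would then have $P_x=0$. Since $P_x$ is nondecreasing afterward, this would give $X=0$.

Thus $(t_e,t_f)$, if nonempty, is a free arc. Times with $\dot G>0$ accumulate at $t_e$, so Eq. (A11) holds on all of it. By Eq. (A14), $\dot P=\lambda\ne0$ there. Hence $\|P\|=p_0$ at most twice, which proves the first statement.

For the second statement, let $I$ be the open interval between the essential infimum and supremum of the thrusting times before $t_e$. It is empty if there are no such times. We show that $\sigma>0$ almost everywhere on $I$.

On $I$ we have $0<\theta<\theta_*$. Keep $Z=VP\cdot n(\theta-\eta)$, and put

$$s=P\cdot\tau(\theta-\eta),\qquad q=\Lambda\cdot\tau(\theta-\eta)=\lambda\cdot\tau(\theta-\eta)+\frac{2\nu e^{2b\theta}\sin\theta}{\sin\eta}.$$

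At thrusting times $Z=0$ and $s\ge p_0$. At coasting times $s\le Q\le p_0$. By Eq. (A3), $s$ is absolutely continuous and

$$\dot s=q-Z\sin\theta/V^2.$$

The $d\nu$ terms of the right side cancel, so $s$ is continuously differentiable.

By Eqs. (A5) and (A7), $\lambda=\|\lambda\|\tau(\phi)$ with $0\le\phi<\pi/2+\eta$. If $q\le0$, then $\phi-\theta+\eta\in[\pi/2,\pi/2+2\eta)$. Thus $\partial q/\partial\theta>0$ at that value of $\theta$ and at all smaller positive values. Also $\partial q/\partial\nu\ge0$.

Suppose $I$ contains a maximal coasting interval $(t_c,t_d)$. Thrusting times accumulate at both ends from outside, so $Z(t_c-)=Z(t_d+)=0$ and $s(t_c)=s(t_d)=p_0$. Hence

$$q(t_c-)=\dot s(t_c)\le0\le\dot s(t_d)=q(t_d+).$$

This is impossible, since $\theta$ strictly decreases on the coast and $\nu$ does not increase.

Thrusting times are therefore dense in $I$, so $s\ge p_0$ and $Z=0$ almost everywhere. At almost every coasting time in $I$, we then have $s=p_0$, $q=0$ and $\dot q=0$. The monotonicity above instead gives $\dot q<0$. Hence these times have measure zero.

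Now suppose $\sigma\in\{0,A\}$ almost everywhere. The trajectory then consists of at most six coasting or full-thrust arcs. On a coast, $d(V^2/2)/dt=v_z$. At full thrust, $d(V^2/2)/dt\le-v_z$ by Eqs. (6)–(7). Each arc thus descends at most $\max V^2/2$, so

$$h\le3\max V^2.\tag{B1}$$

On the other hand, $S(t_f)\ge0$ gives

$$\int_0^{t_f}(\ell-\Gamma)\,dt\le\Phi(v_0)+\ell(r_b)+L\,\ell(\tau(\gamma))=:\varepsilon h.$$

Here $\varepsilon\to0$ as $\gamma\to\eta$ and $L\to\infty$. By Eqs. (8) and (18), $\Gamma^2\le CV(\ell-\Gamma)$ on $\mathcal C$, with $C$ depending only on $A$ and $\eta$. Since $\int V\,dt\le h/\cos\theta_*$, the Cauchy–Schwarz inequality gives

$$\max V^2\le\max S\le\Phi(v_0)+h\sqrt{C\varepsilon/\cos\theta_*}.$$

For $\gamma$ close to $\eta$ and $L$ large, this contradicts Eq. (B1). ∎

## REFERENCES

[1] B. Açıkmeşe and S. R. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid., Control, Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

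[2] B. Açıkmeşe, J. M. Carson, and L. Blackmore, "Lossless convexification of nonconvex control bound and pointing constraints of the soft landing optimal control problem," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 6, pp. 2104–2113, 2013.

[3] R. Yang, W. Wen, P. Yang, Z. Zhao, and F. Huang, "Unified sufficient conditions for exact convex relaxation of nonconvex optimal control problems," PolyU Institutional Research Archive, no. 10397/118404.

[4] X. Liu, "Fuel-optimal rocket landing with aerodynamic controls," *J. Guid., Control, Dyn.*, vol. 42, no. 1, pp. 65–77, 2019.

[5] M. Szmuk, T. P. Reynolds, and B. Açıkmeşe, "Successive convexification for real-time 6-DoF powered descent guidance with state-triggered constraints," arXiv:1811.10803, 2018.

[6] W. Li, L. Li, Z. Xu, and S. Gong, "Condensed PIPG sequential convex optimization for reusable-rocket powered landing with strong aerodynamics," arXiv:2608.15582, 2026.

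[7] L. Xie, H. Zhang, X. Zhou, and G. Tang, "A convex programming method for rocket powered landing with angle of attack constraint," *IEEE Access*, vol. 8, 2020.

[8] A. J. Eggers, H. J. Allen, and S. E. Neice, "A comparative analysis of the performance of long-range hypervelocity vehicles," NACA Rep. 1382, 1958.

[9] C. Leparoux, B. Hérissé, and F. Jean, "Structure of optimal control for planetary landing with control and state constraints," *ESAIM Control Optim. Calc. Var.*, vol. 28, Art. no. 67, 2022.

[10] A. V. Arutyunov and S. M. Aseev, "Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints," *SIAM J. Control Optim.*, vol. 35, no. 3, pp. 930–952, 1997.

[11] R. Vinter, *Optimal Control*. Boston, MA, USA: Birkhäuser, 2000.
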